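\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Conic}{Conic}
\DeclareMathOperator{\dist}{dist}
\newcommand{\rej}{\mathbin{\neg}}
\newcommand{\prj}{\mathbin{\llcorner}}
\newcommand{\zero}{\{\bm 0\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Intersecting Many Convex Cones by Rejection:\\
Two-Layer Wirings, Exact Feed-Forward Cost,\\ and the Effect of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nilsson modeled a neuron population as the reflected rejection of one convex cone from another. He proved that three rejections, or four populations, give the intersection of two cones. We extend this theorem to any finite number of closed convex cones in a real Hilbert space of dimension at least two, and determine the exact cost.

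We first consider the formulas that form rejections between sums of inputs, add the results, and reject this total from a further sum of inputs. Such a formula always gives the intersection if and only if its wiring, a directed hypergraph, satisfies a connectivity condition. Nilsson's identities correspond to a cycle of length two.

Next, consider $m$ distinct intersections, each of at least two inputs, that together involve $n$ inputs. When sums and branching are free, the smallest feed-forward circuit for all of them has exactly $n+m$ rejections, or exactly $n+m+1$ populations. Two layers attain these numbers, and further layers cannot lower them.

Finally, we allow an error $\epsilon$ in the first-layer residuals. With a weight penalty and one additional projection, a star-shaped circuit leaves the intersection fixed and sends every unit input message to within $\sqrt{2\epsilon}$ of each cone. The constant is attained. In dimension at least three, no rule using the same data improves the exponent $1/2$.

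\medskip\noindent
{\bf Significance statement:}
If cones represent concepts, intersection represents their conjunction. In the idealized feed-forward model, every input concept needs one population, every conjunction needs one more, and a single shared population corrects the signs.
\end{abstract}

\noindent{\bf MSC 2020 terms:}
Hilbert space geometry [46C05],
Networks and circuits as models of computation [68Q06],
Neural networks in biological studies [92B20].

\section{Introduction}

\subsection{Conjunction without negation}
\citet{Nilsson2023} proposed that the messages on an axon bundle outline a convex cone, and that a neuron population acts on two such cones. It subtracts from each message of $a$ the nearest point of $b$. The residuals generate the \emph{rejection} $a\rej b$, and the population outputs its reflection $-(a\rej b)$. Sums of cones cost nothing, since bundles can be merged.

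De Morgan's law expresses intersection by sums and polar cones, but the model has no polar operation. The main theorem of the cone algebra \citep[Sect.~4.5.3]{Nilsson2023} removes the need for it:
\begin{equation}\label{eq:nilsson}
 a\cap b=s\rej\bigl((a\rej b)+(b\rej a)\bigr),
 \qquad s\in\{a,\ b,\ a+b\}.
\end{equation}
We ask which formulas of this kind hold for many cones, how small a circuit can be, and what happens when the residuals are inexact. Throughout, $H$ is a real Hilbert space with $\dim H\geq2$, and a \emph{cone} is a closed convex cone in $H$.

\subsection{Many cones}
Applying \eqref{eq:nilsson} along a balanced binary tree intersects $n$ cones with $3(n-1)$ rejections, or $4(n-1)$ populations, in $2\lceil\log_2 n\rceil$ layers. We show that two layers suffice. For instance,
\begin{equation}\label{eq:ring}
 a_1\cap\dots\cap a_n
 =a_1\rej\bigl((a_1\rej a_2)+(a_2\rej a_3)+\dots+(a_n\rej a_1)\bigr).
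\end{equation}
Theorem~\ref{thm:wiring} determines every collection of rejections between sums of inputs that can replace the ring in \eqref{eq:ring}. For linear subspaces, the ring formula follows from known equations of quantum logic (Sect.~\ref{sect:logic}). Subspace formulas for the intersection can fail for cones, however, as Example~\ref{ex:sums} shows.

\subsection{Cost}
Formula \eqref{eq:ring} has $n+1$ rejections. Theorem~\ref{thm:cost} shows that, for $n\geq2$, no feed-forward circuit of rejections, sums, and reflections has fewer. It also shows that the least number of populations is $n+2$, so the four-population circuit for \eqref{eq:nilsson} is optimal. More generally, the theorem gives the exact cost of computing a family of intersections at once, with arbitrary sharing of intermediate results.

\subsection{Noise}
A conic hull ignores the lengths of its generators, so an arbitrarily small error in a residual can ruin \eqref{eq:nilsson}. Theorem~\ref{thm:noise} shows that a modified final stage tolerates such errors. It bounds the distance from the output to each input cone, independently of the dimension and of the number and shape of the cones.

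\subsection{Outline of the paper}
Sect.~\ref{sect:cones} fixes the notation. Sect.~\ref{sect:wirings} classifies the wirings, Sect.~\ref{sect:cost} counts the gates, and Sect.~\ref{sect:noise} treats inexact residuals. Sect.~\ref{sect:results} collects the results, Sect.~\ref{sect:discussion} relates them to earlier work, and Sect.~\ref{sect:conclusions} concludes.

\section{Cones and their operations}\label{sect:cones}

\subsection{Nearest points and Moreau decomposition}
For a non-empty closed convex set $K\subseteq H$, let $P_K\bm x$ be the point of $K$ nearest to $\bm x$. It is the unique $\bm y\in K$ with $\ip{\bm x-\bm y}{\bm p-\bm y}\leq0$ for all $\bm p\in K$. It follows that $P_K$ is nonexpansive and that
\begin{equation}\label{eq:firm}
 \|\bm x-P_K\bm x\|^2+\|P_K\bm x-\bm p\|^2\leq\|\bm x-\bm p\|^2
 \qquad(\bm p\in K).
\end{equation}
The \emph{polar} of a cone $a$ is $\neg a=\{\bm z\mid\ip{\bm z}{\bm y}\leq0\text{ for all }\bm y\in a\}$. The theorem of \citet{Moreau1962} states that
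\begin{equation}\label{eq:moreau}
 \bm y=P_a\bm x
 \iff
 \bm y\in a,\quad \bm x-\bm y\in\neg a,\quad \ip{\bm y}{\bm x-\bm y}=0,
\end{equation}
and that $\bm x-P_a\bm x=P_{\neg a}\bm x$.

\subsection{Basic operations}
We use Nilsson's notation. With $\Conic$ denoting the closed conic hull, \emph{sum}, \emph{reflection}, \emph{projection}, and \emph{rejection} are
\begin{align*}
 a+b&=\Conic(a\cup b), & -a&=\{-\bm x\mid\bm x\in a\},\\
 a\prj b&=\Conic\{P_b\bm x\mid\bm x\in a\}, &
 a\rej b&=\Conic\{\bm x-P_b\bm x\mid\bm x\in a\}.
\end{align*}
A sum without terms is $\zero$. The definitions and \eqref{eq:moreau} give
\begin{gather}
 a\rej b\subseteq\neg b,\qquad a\rej\zero=a,\qquad
 a\rej b=\zero\iff a\subseteq b,\label{eq:basic}\\
 \neg(a+b)=\neg a\cap\neg b,\qquad (-a)\rej(-b)=-(a\rej b).\label{eq:signs}
\end{gather}
The inputs are cones $a_1,\dots,a_n$, indexed by $N=\{1,\dots,n\}$. For non-empty $I\subseteq N$, put
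\[
 a_I=\sum_{i\in I}a_i,\qquad c_I=\bigcap_{i\in I}a_i,\qquad c=c_N .
\]

\begin{example}[Two lines]\label{ex:lines}
Fix a two-dimensional subspace $\Pi\subseteq H$ and two lines $\ell,h\subset\Pi$ through the origin that are neither equal nor perpendicular. A prime denotes the perpendicular line in $\Pi$. The lines $\ell,\ell',h,h'$ are distinct, and
\[
 \mathcal L=\bigl\{\zero,\ \ell,\ \ell',\ h,\ h',\ \Pi\bigr\}
\]
is closed under sum and rejection. Indeed, the only rejections not given by \eqref{eq:basic} are $p\rej q=q'$, where $q$ is a line and $p\not\subseteq q$. Reflection fixes every member of $\mathcal L$.
\end{example}

\section{Intersection by two layers of rejections}\label{sect:wirings}

\subsection{Comparing two projections}
We begin with the information carried by a single rejection.

\begin{lemma}
Let $a,b$ be cones, let $\bm q\in H$, and put $\bm u=P_a\bm q$ and $\bm v=P_b\bm q$. Then
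\begin{equation}\label{eq:compare}
 2\ip{\bm q}{\bm u-P_b\bm u}\geq\|\bm u\|^2-\|\bm v\|^2+\tfrac12\|\bm u-\bm v\|^2 .
\end{equation}
In particular, if $\bm q\in\neg(a\rej b)$, then $\|\bm u\|\leq\|\bm v\|$, with equality only if $\bm u=\bm v$. When $a\subseteq b$, this conclusion holds for every $\bm q$.
\end{lemma}

\begin{proof}
Put $\bm w=P_b\bm u$. Three applications of \eqref{eq:moreau} give
\[
 \ip{\bm q}{\bm u}=\|\bm u\|^2,\qquad
 \ip{\bm q}{\bm w}\leq\ip{\bm v}{\bm w},\qquad
 \|\bm w\|^2=\|\bm u\|^2-\|\bm u-\bm w\|^2 .
\]
Therefore
\begin{align*}
 2\ip{\bm q}{\bm u-\bm w}
 &\geq2\|\bm u\|^2-\|\bm v\|^2-\|\bm w\|^2+\|\bm v-\bm w\|^2\\
 &=\|\bm u\|^2-\|\bm v\|^2+\|\bm u-\bm w\|^2+\|\bm v-\bm w\|^2 .
\end{align*}
The last two terms add up to at least $\frac12\|\bm u-\bm v\|^2$, which proves \eqref{eq:compare}. Since $\bm u-\bm w\in a\rej b$, the left side is non-positive for $\bm q\in\neg(a\rej b)$. If $a\subseteq b$, this polar is all of $H$.
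\end{proof}

\subsection{Connected wirings}
A \emph{wiring} is a set $E$ of pairs $(A,B)$ of non-empty subsets of $N$. It describes a first layer whose combined output is
\[
 r_E=\sum_{(A,B)\in E}(a_A\rej a_B).
\]
Call $J\subseteq N$ \emph{sealed} if $B\subseteq J$ implies $A\subseteq J$ for every $(A,B)\in E$. The wiring is \emph{connected} if $\emptyset$ and $N$ are its only sealed sets.

When all $A$ and $B$ are singletons, this is strong connectivity of a directed graph. In general it can be tested in polynomial time. Start from each singleton, repeatedly add $A$ whenever $B$ is already present, and check that $N$ is reached.

\begin{theorem}\label{thm:wiring}
Let $n\geq2$, let $E$ be a wiring, and let $\emptyset\neq S\subseteq N$. The following are equivalent.
\begin{enumerate}
\item[(i)] The wiring $E$ is connected.
\item[(ii)] For all cones $a_1,\dots,a_n$ and every $\bm x\in a_N$, we have $\bm x-P_{r_E}\bm x=P_c\bm x$.
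\item[(iii)] For all cones $a_1,\dots,a_n$, we have $a_S\rej r_E=a_1\cap\dots\cap a_n$.
\item[(iv)] The identity in (iii) holds whenever each $a_i$ is one of the two lines $\ell,h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and put $k=\neg r_E$. Each term of $r_E$ lies in some $\neg a_B\subseteq\neg c$. Hence $r_E\subseteq\neg c$ and $c\subseteq k$. We claim that
\begin{equation}\label{eq:claim}
 P_{a_N}\bm q\in c\qquad\text{for every }\bm q\in k .
\end{equation}
Fix $\bm q\in k$, and write $\bm u_I=P_{a_I}\bm q$ and $\bm u_i=P_{a_i}\bm q$. Let $\bm g$ be a shortest vector among $\bm u_1,\dots,\bm u_n$, and put $J=\{i\mid\bm u_i=\bm g\}$.

Suppose that $\emptyset\neq B\subseteq J$. By \eqref{eq:moreau} and \eqref{eq:signs},
\[
 \bm g\in a_B,\qquad
 \bm q-\bm g\in\bigcap_{i\in B}\neg a_i=\neg a_B,\qquad
 \ip{\bm g}{\bm q-\bm g}=0 .
\]
Thus $\bm u_B=\bm g$. If also $(A,B)\in E$ and $i\in A$, then
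\[
 \|\bm g\|\leq\|\bm u_i\|\leq\|\bm u_A\|\leq\|\bm u_B\|=\|\bm g\| .
\]
The first inequality is the choice of $\bm g$. The second follows from the lemma because $a_i\subseteq a_A$, and the third because $\bm q\in\neg(a_A\rej a_B)$. All are equalities, so the lemma gives $\bm u_i=\bm u_A=\bm u_B=\bm g$, that is, $i\in J$.

The set $J$ is therefore sealed and non-empty, so $J=N$. It follows that $\bm g\in c$ and, taking $B=N$ above, that $\bm u_N=\bm g$. This proves \eqref{eq:claim}.

Now let $\bm x\in a_N$, and put $\bm q=\bm x-P_{r_E}\bm x=P_k\bm x$ and $\bm g=P_{a_N}\bm q$. By \eqref{eq:claim}, $\bm g\in c\subseteq k$. Since $P_{a_N}$ is nonexpansive and fixes $\bm x$, we have $\|\bm x-\bm g\|\leq\|\bm x-\bm q\|$. The nearest point of $k$ is unique, so $\bm q=\bm g\in c$. As $c\subseteq k$, this point is also the nearest point of $c$. This proves (ii).

If (ii) holds, then $a_S\rej r_E=\Conic\{P_c\bm x\mid\bm x\in a_S\}$, which equals $c$ because $c\subseteq a_S$. This gives (iii), and (iv) is a special case of (iii).

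Finally, suppose that (i) fails, and let $J$ be sealed with $\emptyset\neq J\neq N$. Put $a_i=h$ for $i\in J$ and $a_i=\ell$ otherwise, so that $c=\zero$. Consider $(A,B)\in E$. If $B\subseteq J$, then $a_A\rej a_B=h\rej h=\zero$. Otherwise $a_B\supseteq\ell$, and $a_A\rej a_B\subseteq\ell'$. Hence $r_E\subseteq\ell'$. Since $a_S$ contains $\ell$ or $h$, it is not contained in $r_E$. Thus $a_S\rej r_E\neq\zero$, and (iv) fails.
\end{proof}

\subsection{Rings and stars}
\begin{example}[The ring]\label{ex:ring}
A directed cycle is connected, so Theorem~\ref{thm:wiring} gives \eqref{eq:ring}. For $n=2$, the three choices of $S$ give the three identities \eqref{eq:nilsson}. Deleting any one rejection from the ring makes the formula false.
\end{example}

\begin{example}[The star]\label{ex:star}
Let $\emptyset\neq I\subseteq N$, and let $\sigma$ be any cone containing $a_I$. Apply Theorem~\ref{thm:wiring} to $\sigma$ and the cones $a_i$, $i\in I$, joining $\sigma$ to each $a_i$ in both directions. The rejections $a_i\rej\sigma$ vanish and can be omitted. Part (ii) then gives
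\begin{equation}\label{eq:star}
 s\prj c_I=s\rej\sum_{i\in I}(\sigma\rej a_i)
 \qquad\text{for every cone }s\subseteq\sigma .
\end{equation}
For $s=\sigma$, the left side is $c_I$. Choosing instead $\sigma=s+a_I$, we can project an arbitrary cone $s$ onto the intersection with the same number of rejections.
\end{example}

\section{The cost of intersection}\label{sect:cost}

\subsection{Circuits}
A \emph{circuit} has inputs $a_1,\dots,a_n$ and a finite sequence of \emph{gates}. A \emph{bundle} is a formal sum of inputs and gates, possibly without terms. Each gate is specified by two bundles $(X,Y)$ whose terms are inputs or earlier gates. The outputs are bundles too. An input or gate may occur in any number of bundles. The \emph{depth} is the length of the longest chain of gates in which each feeds the next.

In a \emph{rejection circuit}, a gate has the value $X\rej Y$, and terms of bundles may be reflected free of charge. In a \emph{population circuit}, a gate has the value $-(X\rej Y)$, and there are no free reflections. The latter is the way populations are counted by \citet[Sect.~5.4]{Nilsson2023}.

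\subsection{The exact number of gates}
\begin{theorem}\label{thm:cost}
Let $\mathcal F$ consist of $m\geq1$ distinct subsets of $N$, each with at least two elements, whose union is $N$. Consider the circuits that output $c_I$ for every $I\in\mathcal F$, for all cones $a_1,\dots,a_n$ in $H$. The least number of gates is
\[
 n+m\ \text{ for rejection circuits},\qquad
 n+m+1\ \text{ for population circuits}.
\]
Both minima are attained at depth two, the first without reflections, and smaller depth is impossible. The lower bounds hold even if correctness is required only for finitely generated cones in one fixed plane.
\end{theorem}

\begin{proof}
For the upper bounds, put $\sigma=a_N$. The $n$ gates $\sigma\rej a_i$ can be shared, and \eqref{eq:star} gives each $c_I$ with one more gate. For populations, use the first layer
\[
 z_0=-(\sigma\rej\zero)=-\sigma,\qquad z_i=-(\sigma\rej a_i)\quad(i\in N).
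\]
By \eqref{eq:signs} and \eqref{eq:star}, the gate $-\bigl(z_0\rej\sum_{i\in I}z_i\bigr)$ has the value $c_I$.

For the lower bounds, fix a correct circuit of either kind. If the inputs belong to the family $\mathcal L$ of Example~\ref{ex:lines}, then so do all values, and reflections have no effect.

We attach two labels that depend only on the connections of the circuit. Every input is \emph{active}. A bundle is active if it has an active term, and a gate $(X,Y)$ is active if $X$ is active and $Y$ is not. Every active object also has a non-empty \emph{source set} contained in $N$. The source set of input $i$ is $\{i\}$. That of an active bundle is the union of the source sets of its active terms, and that of an active gate $(X,Y)$ is the source set of $X$.

When all inputs equal $\ell$, induction shows that active objects have the value $\ell$ and all others have the value $\zero$. Thus every output is active. We now find three disjoint groups of gates.

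\medskip\noindent\emph{Output gates.}
For $I\subseteq N$, let $\alpha_I$ be the assignment with $a_i=\ell$ for $i\in I$ and $a_i=\zero$ otherwise. All outputs vanish under each $\alpha_{\{j\}}$, so no output has an input as a term.

For $I\in\mathcal F$, the output $c_I$ is non-zero under $\alpha_I$. It therefore has a term $G_I$, necessarily a gate, that is non-zero under $\alpha_I$. If $G_I=G_{I'}$, then $c_{I'}$ is non-zero under $\alpha_I$, so $I'\subseteq I$. By symmetry, $I=I'$. Hence the $m$ gates $G_I$ are distinct.

Suppose that the bundles $(X,Y)$ of $G_I$ contained only inputs. Then $X$ would contain an input $j\in I$, and $Y$ would contain no input from $I$. The gate would be non-zero under $\alpha_{\{j\}}$, which is impossible. The depth is therefore at least two.

\medskip\noindent\emph{Comparison gates.}
Fix $i\in N$, and assign $a_i=h$ and $a_j=\ell$ for $j\neq i$. Call an input, bundle, or gate \emph{regular} if it is
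\begin{itemize}
\item inactive, with value $\zero$ or $\ell'$; or
\item active, with value $\ell$ or $\Pi$; or
\item active, with value $h$ and source set $\{i\}$.
\end{itemize}
The inputs are regular, and so is every bundle with regular terms. Indeed, if such a bundle is inactive, all its terms lie in $\ell'$. If it is active, it contains $\ell$ or $h$, so its value is $\ell$, $h$, or $\Pi$. The value is $h$ only if all its active terms have the value $h$, and then its source set is $\{i\}$.

Choose $I\in\mathcal F$ containing $i$. The output $c_I$ is active and has the value $\zero$, so it is not regular. Hence some gate is not regular. Let $C_i=(X,Y)$ be the first such gate. Its two bundles are regular, and three of the possibilities for $Y$ would make $C_i$ regular:
\begin{enumerate}
\item If $Y$ is inactive with value $\zero$, the gate has the same value and labels as $X$.
\item If $Y$ is inactive with value $\ell'$, the gate is inactive with value $\zero$ when $X$ is inactive, and active with value $\ell$ when $X$ is active.
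\item If $Y$ is active with value $\ell$ or $\Pi$, the gate is inactive and lies in $\ell'$.
\end{enumerate}
Thus $Y$ is active, with value $h$ and source set $\{i\}$. It follows that $C_i$ is inactive and lies in $h'$. Since it is not regular, its value is $h'$.

The source set of the second bundle of a gate does not depend on the assignment. Therefore $C_1,\dots,C_n$ are distinct. Under the present assignment every output lies in $\ell$, whereas $h'\not\subseteq\ell$. Hence $C_i$ is not a term of any output, and it differs from every $G_I$. We have found $n+m$ gates.

\medskip\noindent\emph{A sign gate.}
Suppose that the circuit is a population circuit. The outputs are active and have no inputs as terms, so there is an active gate. Let $Z$ be the first one, and assign the same ray $\rho\subset\Pi$ to all inputs.

We show by induction that every gate before $Z$ has the value $\zero$. A bundle of such a gate, or of $Z$ itself, is active exactly when it contains an input. By the induction hypothesis, it has the value $\rho$ if active and $\zero$ otherwise. An inactive gate $(X,Y)$ of this kind therefore has $X\subseteq Y$, and so it vanishes. It also follows that $Z$ has the value $-(\rho\rej\zero)=-\rho$.

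All outputs equal $\rho$, so $Z$ is none of the gates $G_I$. Since $Z$ is active, it is none of the gates $C_i$. This gives $n+m+1$ gates.
\end{proof}

\subsection{Projections and the role of sums}
For $n\geq2$, the projection $s\prj(a_1\cap\dots\cap a_n)$ of a further input $s$ also costs exactly $n+1$ rejections, or $n+2$ populations. For the upper bounds, use \eqref{eq:star} with $\sigma=s+a_N$, and take $z_0=-s$. For the lower bounds, substitute $a_1$ for $s$ to obtain a circuit for $c$.

The next example shows that the sum in \eqref{eq:nilsson} cannot be traded for additional rejections.

\begin{example}[Rejection alone is insufficient]\label{ex:sums}
Take unit vectors $\bm u,\bm v\in\Pi$ with $-1<\ip{\bm u}{\bm v}<0$, and let $u,v$ be the rays they generate. The half-planes $a=\Pi\cap\neg u$ and $b=\Pi\cap\neg v$ satisfy $v\subseteq a$ and $u\subseteq b$. We claim that the family $\zero,u,v,a,b$ is closed under rejection.

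For every member $p$, the cone $p\rej a$ is $\zero$ or $u$, and $p\rej u=p\prj a$. For $p=\zero,u,v,a,b$, this projection equals $\zero,\zero,v,a,a$, respectively. To see the last value, note that $b$ contains a neighborhood of $\bm u$ in $\Pi$, whose projection generates the boundary line of $a$. It also contains the interior point $-(\bm u+\bm v)$ of $a$. Rejections of $b$ and $v$ are symmetric, which proves the claim.

The two-dimensional wedge $a\cap b$ is not in the family. Hence no formula in rejection alone gives the intersection of cones.

For closed subspaces there is such a formula. The space $(a\rej b)\prj a$ is the closure of the range of the self-adjoint operator $P_aP_{\neg b}P_a$, whose kernel within $a$ is $a\cap b$. Thus $a\cap b=a\rej((a\rej b)\prj a)$. The projection can be eliminated by the identity $p\prj q=p\rej(p\rej q)$ of \citet[Sect.~4.5.2]{Nilsson2023}.
\end{example}

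\section{Approximate intersection}\label{sect:noise}

\subsection{Inexact residuals}
Let $\sigma$ be a cone containing $a_1,\dots,a_n$. On messages of norm at most one, the first layer of the star produces the sets
\[
 R_i=\{\bm y-P_{a_i}\bm y\mid\bm y\in\sigma,\ \|\bm y\|\leq1\}.
\]
Suppose that the second layer instead receives sets $\widetilde R_i$ at Hausdorff distance at most $\epsilon>0$ from $R_i$. This covers pointwise errors of size $\epsilon\|\bm y\|$, the kind considered by \citet[Sect.~5.3]{Nilsson2023}. It also covers presenting only an $\epsilon$-net of the messages, because the residual map $P_{\neg a_i}$ is nonexpansive.

\begin{example}[Failure of the unmodified circuit]
Let $\sigma$ and all $a_i$ equal the ray through a unit vector $\bm x$. Then $R_i=\zero$, and $\widetilde R_i=\{\epsilon\bm x\}$ is admissible. These errors generate $\sigma$. The second layer therefore outputs $\zero$ instead of $\sigma$, however small $\epsilon$ is.
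\end{example}

To prevent this, we relax the polar constraints. For $\bm x\in\sigma$, put $\widetilde R=\bigcup_i\widetilde R_i$ and
\begin{equation}\label{eq:relaxed}
 K=\bigl\{\bm z\mid\ip{\bm z}{\bm r}\leq\epsilon\|\bm x\|\text{ for all }\bm r\in\widetilde R\bigr\},
 \qquad \bm q=P_K\bm x,\qquad \bm g=P_\sigma\bm q .
\end{equation}
For finite $\widetilde R$, the relaxation amounts to a penalty on the weights. Let $(w_{\bm r})$ minimize
\[
 \tfrac12\Bigl\|\bm x-\sum_{\bm r}w_{\bm r}\bm r\Bigr\|^2+\epsilon\|\bm x\|\sum_{\bm r}w_{\bm r}
 \qquad\text{subject to }w_{\bm r}\geq0 ,
\]
and put $\bm e=\bm x-\sum w_{\bm r}\bm r$. Optimality gives $\ip{\bm e}{\bm r}\leq\epsilon\|\bm x\|$, with equality when $w_{\bm r}>0$. Hence $\bm e\in K$ and $\ip{\bm x-\bm e}{\bm z-\bm e}\leq0$ for all $\bm z\in K$, so $\bm e=\bm q$.

\subsection{A dimension-free error bound}
\begin{theorem}\label{thm:noise}
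For every $\bm x\in\sigma$, the vectors in \eqref{eq:relaxed} satisfy
\begin{gather}
 \|\bm x-\bm g\|\leq\|\bm x-\bm q\|\leq\dist(\bm x,c),\label{eq:near}\\
 \dist(\bm g,a_i)\leq\sqrt{2\epsilon}\,\|\bm x\|\qquad(i\in N).\label{eq:feasible}
\end{gather}
In particular, $\bm g=\bm q=\bm x$ when $\bm x\in c$. If, in addition, $\dist(\bm y,c)\leq\kappa\max_i\dist(\bm y,a_i)$ for all $\bm y\in\sigma$, then
\begin{equation}\label{eq:regular}
 \|\bm q-P_c\bm x\|\leq(8\kappa^2\epsilon)^{1/4}\|\bm x\| .
\end{equation}
\end{theorem}

\begin{proof}
The point $\bm p=P_c\bm x$ has non-positive inner product with every vector of $R_i\subseteq\neg a_i$, and $\|\bm p\|\leq\|\bm x\|$. Hence $\bm p\in K$, which gives the second inequality in \eqref{eq:near}. The first holds because $P_\sigma$ is nonexpansive and fixes $\bm x$.

Both $K$ and $\sigma$ contain the origin, so $\|\bm g\|\leq\|\bm q\|\leq\|\bm x\|$. Every $\bm r\in R_i$ is within distance $\epsilon$ of $\widetilde R_i$, and therefore $\ip{\bm q}{\bm r}\leq2\epsilon\|\bm x\|$. By positive homogeneity,
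\begin{equation}\label{eq:slack}
 \ip{\bm q}{\bm y-P_{a_i}\bm y}\leq2\epsilon\|\bm x\|\,\|\bm y\|\qquad(\bm y\in\sigma).
\end{equation}
Put $\bm w=P_{a_i}\bm g$, which lies in $\sigma$. By \eqref{eq:moreau},
\[
 \ip{\bm q}{\bm g-\bm w}
 =\ip{\bm g}{\bm g-\bm w}+\ip{\bm q-\bm g}{\bm g}-\ip{\bm q-\bm g}{\bm w}
 \geq\|\bm g-\bm w\|^2 .
\]
Taking $\bm y=\bm g$ in \eqref{eq:slack} now proves \eqref{eq:feasible}.

Finally, put $d=\|\bm x-\bm p\|\leq\|\bm x\|$. By \eqref{eq:near} and the triangle inequality, $0\leq d-\|\bm x-\bm g\|\leq\dist(\bm g,c)$. Together with \eqref{eq:firm} and \eqref{eq:feasible}, this gives
\[
 \|\bm q-\bm p\|^2\leq d^2-\|\bm x-\bm q\|^2\leq d^2-\|\bm x-\bm g\|^2
 \leq2d\dist(\bm g,c)\leq2\kappa\sqrt{2\epsilon}\,\|\bm x\|^2 .\qedhere
\]
\end{proof}

For finitely generated cones, a finite $\kappa$ depending on the cones always exists. This follows from the theorem of \citet{Hoffman1952}, applied in their linear hull: the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. For such cones, \eqref{eq:regular} shows that $\bm q$ tends to $P_c\bm x$ as $\epsilon\to0$, even without the final projection.

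The ring, and thus the circuit \eqref{eq:nilsson}, can be treated similarly. With indices taken modulo $n$, let $R_i$ consist of the vectors $\bm y-P_{a_{i+1}}\bm y$ with $\bm y\in a_i$ and $\|\bm y\|\leq1$. For $\bm x\in a_1$, define $\bm q$ as before, and put $\bm u_i=P_{a_i}\bm q$ and $\bm g=\bm u_1$. The proof of \eqref{eq:near} is unchanged. The argument for \eqref{eq:slack} gives $\ip{\bm q}{\bm u_i-P_{a_{i+1}}\bm u_i}\leq2\epsilon\|\bm x\|^2$. Summing \eqref{eq:compare} around the ring then yields
\[
 \sum_i\|\bm u_i-\bm u_{i+1}\|^2\leq8n\epsilon\|\bm x\|^2 .
\]
Two vertices of a closed polygon are at most half its perimeter apart. By the Cauchy--Schwarz inequality, $\dist(\bm g,a_i)\leq n\sqrt{2\epsilon}\,\|\bm x\|$.

\subsection{Sharpness}
\begin{theorem}\label{thm:sharp}
Consider the star with $n=2$, and let $0<\epsilon<\frac12$.
\begin{enumerate}
\item[(i)] Equality can occur in \eqref{eq:feasible} with $\|\bm x\|=1$.
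\item[(ii)] Let $\dim H\geq3$. Suppose that a rule computes a vector $\bm g$ from $\epsilon$, $\sigma$, $\widetilde R_1$, $\widetilde R_2$, and a unit vector $\bm x\in\sigma$. Suppose that it always achieves $\dist(\bm g,a_i)\leq\delta$ for $i=1,2$, and that it achieves $\|\bm g-\bm x\|\leq\delta$ whenever $\bm x\in c$. Then $\delta\geq\sqrt\epsilon/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take rays $a_1,a_2$ at an acute angle $\theta$ with $\sin^2\theta=2\epsilon$. Let $\sigma=a_1+a_2$, and let $\bm x$ be the unit vector in $a_1$. The set $R_2$ is the segment from $\bm 0$ to $\bm x-P_{a_2}\bm x$, and $R_1\subseteq\neg a_1$. Thus $\ip{\bm x}{\bm r}\leq2\epsilon$ on both sets. For $\widetilde R_i=R_i-\epsilon\bm x$, we get $\bm x\in K$. Hence $\bm g=\bm x$ and $\dist(\bm g,a_2)=\sqrt{2\epsilon}$.

For (ii), we construct two pairs of cones that can produce the same data. Work in $\mathbb R^3\subseteq H$, put $\phi=\sqrt{\epsilon/3}$, and define
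\begin{align*}
 \sigma&=\{\bm y\mid y_1,y_2\geq0,\ |y_3|\leq\phi(y_1+y_2)\},\\
 a_\pm&=\{\bm y\mid y_1,y_2\geq0,\ y_3=\pm\phi y_1\}.
\end{align*}
Let $\bm y\in\sigma$ with $\|\bm y\|\leq1$. The generators $(1,0,\pm\phi)$ and $(0,1,0)$ of $a_\pm$ are orthogonal, so
\[
 \bm y-P_{a_\pm}\bm y=(y_1-\lambda,\ 0,\ y_3\mp\phi\lambda),
 \qquad \lambda=\frac{\max(0,\,y_1\pm\phi y_3)}{1+\phi^2}.
\]
If $\lambda>0$, then $|y_1-\lambda|\leq\phi^2y_1+\phi|y_3|\leq3\phi^2$. If $\lambda=0$, then $0\leq y_1\leq\phi|y_3|\leq2\phi^2$. Each residual set $R_\pm$ is therefore within Hausdorff distance $\epsilon$ of its orthogonal projection $\widetilde R_\pm$ onto the third axis.

Let $T$ exchange the first two coordinates. This isometry preserves $\sigma$ and $\widetilde R_\pm$. The same data are thus admissible for the pairs $(a_+,a_-)$ and $(Ta_+,Ta_-)$.

Let $\bm g$ be the answer of the rule for $\bm x=(1,0,0)$. Since $\bm x\in Ta_+\cap Ta_-$, the second pair requires $\|\bm g-\bm x\|\leq\delta$. The first pair requires $\dist(\bm g,a_+)\leq\delta$. Consequently,
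\[
 2\delta\geq\dist(\bm x,a_+)=\frac{\phi}{\sqrt{1+\phi^2}}
 =\sqrt{\frac{\epsilon}{3+\epsilon}}\geq\frac{\sqrt\epsilon}{2}.\qedhere
\]
\end{proof}

\section{Results}\label{sect:results}
A formula $a_S\rej r_E$ gives the intersection of arbitrary cones exactly when $E$ is connected. It then returns the nearest point of the intersection for every message in $a_S$. The following table gives the cost of intersecting $n\geq2$ cones.
\begin{center}
\begin{tabular}{lccc}
 & Rejections & Populations & Depth\\ \hline
Balanced iteration of \eqref{eq:nilsson} & $3(n-1)$ & $4(n-1)$ & $2\lceil\log_2n\rceil$\\
Minimum over feed-forward circuits & $n+1$ & $n+2$ & $2$
\end{tabular}
\end{center}
Each further intersection of two or more of the same inputs costs exactly one gate. With residual error $\epsilon$, the modified star \eqref{eq:relaxed} fixes the intersection and misses each input cone by at most $\sqrt{2\epsilon}$ on unit messages.

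\section{Discussion}\label{sect:discussion}

\subsection{The two-cone theorem}
The operations, the population model, and the case $n=2$ of the ring are due to \citet{Nilsson2023}. So is the strategy of showing that a point in the polar of the first-layer output has the same projection onto each input. His estimate treats $a\rej b$ and $b\rej a$ together. Inequality \eqref{eq:compare} treats one rejection at a time, which is what permits arbitrary wirings. \citet{NilssonKleyko2026} have since developed the underlying neuron model into multilayer networks for online learning.

The gate counts in the upper bounds of Theorem~\ref{thm:cost} can also be reached by applying De Morgan's law inside the closed linear hull $a_N+(-a_N)$. That construction needs reflection and a third layer of populations, and it transmits entire relative polars. The contribution of the theorem is that these counts are minimal and that two layers of populations suffice.

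\subsection{Subspaces and quantum logic}\label{sect:logic}
For closed subspaces, $\neg(a\rej b)=b+(\neg a\cap\neg b)$ is one of the implications of quantum logic. Cycles of such implications are the subject of the equations of \citet{Godowski1981}. In the form given by \citet[Lemma~3.11 and Theorem~3.12]{MegillPavicic2000}, they say that the meet of the implications around a cycle is $c+\neg a_N$. This yields \eqref{eq:ring} for subspaces. Their proof adds the values of a state around the cycle, and our use of $\|P_a\bm q\|^2$ is analogous.

Those equations imply the orthomodular law, which fails for cones \citep{Leemhuis2020}. The lattice argument therefore does not cover the present setting. Theorem~\ref{thm:wiring} shows that validity for subspaces nevertheless implies validity for cones among the formulas $a_S\rej r_E$. By Example~\ref{ex:sums}, this implication fails for deeper formulas.

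\subsection{Projection methods}
\citet{Pang2015} uses projection residuals as normals of supporting half-spaces in iterative algorithms for the nearest point of an intersection. \citet{BauschkeBuiWang2019} express the projector onto the intersection of two cones through the individual projectors, under an additional condition on the cones. Theorem~\ref{thm:wiring} needs neither iteration nor such a condition. It does use the residuals of all messages, so it gives no bound on running time.

The description of a penalized least-squares residual as a projection onto a polyhedron is standard for the lasso \citep{TibshiraniTaylor2012}. Equation \eqref{eq:relaxed} uses its non-negative form.

\subsection{Limitations}
Theorem~\ref{thm:cost} counts ideal gates in feed-forward circuits. It does not count axons or cover recurrent networks and inhibitory conditionals. We do not claim that the exponent in \eqref{eq:regular} is optimal. We also leave open whether rejection and reflection together can express intersection without sums.

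\section{Conclusions}\label{sect:conclusions}
The two-cone identity is the smallest instance of a connectivity criterion for wirings of rejections. In the ideal feed-forward model, a star with one shared first layer computes any family of intersections at the least possible cost. With a weight penalty and a final projection, the same star also tolerates inexact residuals. Whether biological circuits use such wirings is an empirical question.

\end{document}
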